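# Sum-of-Squares Lower Bounds for Binary Codes of Large Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Sum-of-Squares (SoS) hierarchy gives a decreasing sequence of upper bounds on the size of a binary code. Its first level is Delsarte's linear program, and its second level subsumes Schrijver's semidefinite bound. The asymptotic strength of the higher levels is a long-standing open question.

We determine the leading asymptotics of every fixed level as the relative distance $(1-\varepsilon)/2$ tends to $1/2$. Every fixed level certifies rate $(\frac12+o(1))\varepsilon^2\log_2(1/\varepsilon)$ and no less. Thus no fixed level improves even the leading constant of the McEliece–Rodemich–Rumsey–Welch bound. At distance $(n-c\sqrt n)/2$, where $c$ lies between the largest zeros of the Hermite polynomials of degrees $k$ and $k+1$, every fixed level has value $n^{k+1/2}$ up to logarithmic factors.

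The proof adapts the SoS lower bound of Diakonikolas, Karmalkar, Pang and Potechin for Non-Gaussian Component Analysis, with each codeword acting as a hidden direction for all the others. The new ingredient is a cutoff on the overlaps of Fourier characters at each codeword.

## 1 Introduction

The rate–distance problem asks for the largest size of a code $C\subseteq\{\pm1\}^n$ with minimum distance at least $(1-\varepsilon)n/2$. Equivalently, distinct codewords must have inner product at most $\varepsilon n$. For small $\varepsilon$, the Gilbert–Varshamov argument gives codes of rate $\Theta(\varepsilon^2)$. The bound of McEliece, Rodemich, Rumsey and Welch (MRRW) [MRRW77] limits the rate to $(\frac12+o(1))\varepsilon^2\log_2(1/\varepsilon)$. It is unknown whether the logarithm is necessary.

The MRRW bound comes from Delsarte's linear program, which sees only pairs of codewords. The standard way to use larger tuples is the SoS, or Lasserre, hierarchy [Lau07]. Its level-$t$ value $\mathrm{las}_t(n,z)$ is the maximum of $\sum_x y_{\{x\}}$ over vectors $y$, indexed by sets $A\subseteq\{\pm1\}^n$ with $|A|\le2t$, such that:

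1. $y_\emptyset=1$ and $y_A\ge0$ for all $A$;
2. $y_A=0$ if two distinct points of $A$ have inner product greater than $z$;
3. the moment matrix $M(y)=(y_{A\cup A'})_{|A|,|A'|\le t}$ is positive semidefinite (PSD).

Level 1 is Delsarte's bound. Level 2 is at least as strong as the semidefinite bounds of [Sch05, GMS12]. A sufficiently high level gives the true optimum.

**Problem 1.1.** Does some fixed level of the hierarchy improve the leading term of the MRRW bound as $\varepsilon\to0$?

**Prior Work on the Strength of Relaxations.** Level 1 is well understood. Samorodnitsky [Sam01] separated it from the Gilbert–Varshamov bound. Navon and Samorodnitsky [NS05] showed that MRRW is nearly optimal for it at low rate, and this is the closest predecessor of our result. In 2026 the MRRW bounds were improved at fixed relative distance [OAI26, AG26, GJL26], and Salmon [Sal26] studied the exact exponential rate of Delsarte's program.

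Much less is known about higher levels. Coregliano, Jeronimo and Jones [CJJ21], and later with Linial and Loyfer [CJJLL25], point out that an asymptotic analysis is missing even for Schrijver's bound. They study different hierarchies, made of linear programs for linear codes. We know of no earlier lower bound of order $\varepsilon^2\log(1/\varepsilon)$ for any SoS level $t\ge2$.

**Main Result.** The answer to Problem 1.1 is no. Let $\xi_k$ be the largest zero of the probabilist's Hermite polynomial $He_k$, so that $\xi_1=0$, $\xi_2=1$ and $\xi_3=\sqrt3$.

**Theorem 1.2 (Main Theorem).** *Fix $t\ge1$.*

*(a) If $\varepsilon\to0$ and $\varepsilon^2n\to\infty$, then*
$$\log\mathrm{las}_t(n,\varepsilon n)=\left(\tfrac12+o(1)\right)\varepsilon^2n\log(1/\varepsilon).$$

*(b) If $k\ge1$ and $c\in(\xi_k,\xi_{k+1})$ are fixed, then*
$$n^{k+1/2}(\log n)^{-O(1)}\le\mathrm{las}_t(n,c\sqrt n)\le O(n^{k+1/2}).$$

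**Remark 1.3.** Part (a) holds along every sequence of pairs $(\varepsilon,n)$ with the stated limits. Hence it also describes the rate obtained by letting $n\to\infty$ first and $\varepsilon\to0$ afterwards. The lower bounds also hold for the Lasserre hierarchy for spherical codes [dLV15], because the scaled cube lies on the sphere.

**Remark 1.4.** The theorem concerns leading terms. It does not determine the exact rate of a level at fixed $\varepsilon$, and its error terms depend on $t$.

### 1.1 Technical Overview of the Lower Bound

**Codewords as hidden directions.** In Non-Gaussian Component Analysis (NGCA), one seeks a direction along which the samples follow a prescribed law. Diakonikolas, Karmalkar, Pang and Potechin [DKPP24] consider laws that match $K-1$ Gaussian moments. They show that SoS cannot refute such a direction with $n^{(1-\eta)K/2}$ samples. They factor the moment matrix as roughly $LQL^\top$ and multiply its dominant non-constant terms exactly, so that positivity comes from the one-dimensional law. A charging argument controls the other terms.

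We apply this strategy with a law that matches $K-1$ binomial moments and is supported on the permitted inner products. Every codeword is now both a sample and a hidden direction. The NGCA threshold becomes a lower bound of about $(n/K)^{K/2}$ on the SoS value. There is no random input, and we use no theorem of [DKPP24] as a black box.

**Heavy spiders.** Let $g$ be the density of this law relative to the binomial, and put $r=\sqrt{K/n}$. A first candidate gives a tuple of codewords the weight $\prod_{u<v}g(\langle x_u,x_v\rangle)$. This is Kirkwood's superposition formula, used for point processes in [KLS07]. It resembles the planted clique moments of [MPW15].

To reach value $r^{-K}$, we need each error term on $v$ codewords to have norm about $r^{vK/2}$. A star with two legs has norm about $r^K$, which is too large. We therefore expand each factor $g$ in characters. We then delete every term in which some $d\ge2$ characters at one codeword overlap $(d-1)K/2$ times or more. This threshold makes both the surviving terms and the corrections caused by the deletion small enough.

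**Summing the dominant terms exactly.** In an entry of the moment matrix, the factors $g$ that lie within one side are non-constant and not small. Our cutoff depends only on overlaps, so it acts on these factors through two commuting difference operators in one variable. We can therefore keep each such factor as a positive function. This takes the place of the spider algebra of [DKPP24]. What remains is a sum of graph matrices [AMP16], which we bound by charging. The factorization framework goes back to [BHKKMP16], and spiders to [GJJPR20].

### 1.2 Organization of the Paper

Section 2 states a general lifting theorem and defines the solution. Section 3 bounds graph matrices, and Section 4 contains the charging argument. Section 5 factors the moments, and Section 6 proves the lifting theorem. Section 7 deduces Theorem 1.2. Appendix A proves a smoothing lemma.

## 2 Technical Preliminaries and Formal Statement of the Lifting Theorem

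### 2.1 Notation

The cube $\Omega=\{\pm1\}^n$ carries the uniform probability measure, and $\chi_I(x)=\prod_{i\in I}x_i$. We identify a function $g$ on $n+2\mathbb Z$ with the function $x\mapsto g(\sum_ix_i)$ on $\Omega$. Its Fourier coefficients are $\hat g(I)$.

Given an integer $K$ with $2\le K=o(n)$, put
$$r=\sqrt{K/n},\qquad \ell=\ln(1/r),\qquad N=n+\lceil n/\ell^4\rceil,$$
$$\theta=r\ell^5,\qquad\beta=r\ell^6,\qquad\omega=e^{-K\ell^2}.$$
We assume throughout that $r$ is sufficiently small. Outside Section 7, implied constants depend only on the level $t$ and the bound $B$ below.

### 2.2 The Lifting Theorem

**Definition 2.1.** Let $z$ be a sum of $N$ independent uniform signs. A function $g_0\ge0$ on the range of $z$ is *$K$-matching* if $\mathbb E[g_0(z)q(z)]=\mathbb E[q(z)]$ for all polynomials $q$ of degree less than $K$.

**Theorem 2.2 (Lifting).** *Fix $t$ and $B$. Suppose that $g_0\le B$ is $K$-matching and vanishes above $z_0$. Put $z_1=z_0+\sqrt{Kn/\ell}$. Then*
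$$\mathrm{las}_t(n,z_1)\ge(n/K)^{K/2}\,\ell^{-O(K)}.$$

We first replace $g_0$ by a smooth function. Define commuting operators
$$\delta_1g(z)=\frac{g(z+2)-g(z-2)}4,\qquad\delta_2g(z)=\frac{2g(z)-g(z+2)-g(z-2)}4.$$

**Lemma 2.3 (Smoothing).** *There is a function $g$ on $n+2\mathbb Z$ with $\hat g(\emptyset)=1$ and $\hat g(I)=0$ for $0<|I|<K$, such that for $|z|\le n$:*

1. *$0<g(z)\le B+1$, and $g(z)\le2\omega$ if $z>z_1$;*
2. *$|\delta_1^a\delta_2^bg(z)|\le\theta^{a+2b}g(z)$ for all $a,b\ge0$.*

The proof is in Appendix A.

Write $z=\sum_ix_i$. The part of $g$ that is odd in $x_i$ is $\frac12(g(z)-g(z-2x_i))=(x_i\delta_1+\delta_2)g(z)$. Iterating over distinct coordinates gives
$$\sum_{I\supseteq J}\hat g(I)\chi_I(x)=\Big(\prod_{i\in J}(x_i\delta_1+\delta_2)\Big)g(z).\tag{1}$$
Multiplying by $\chi_J$ and averaging shows that $|\hat g(J)|\le(2\theta)^{|J|}$.

### 2.3 The Candidate Solution

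Let $U$ be a set of at most $2t$ *vertices*, and let $x_U\in\Omega^U$. An *edge* is a pair $e=\{u,v\}\subseteq U$, and $x_e$ is the coordinatewise product of $x_u$ and $x_v$. A *labeling* $I$ assigns a set $I_e\subseteq[n]$ to each edge.

**Definition 2.4 (Spiders).** A *spider* is a set of at least two edges with a common endpoint, called its center. The other endpoints are its leaves. The *overlap* of an edge set $A$ is
$$\mathrm{ov}(A)=\sum_{e\in A}|I_e|-\Big|\bigcup_{e\in A}I_e\Big|.$$
A spider $A$ is *heavy* if $\mathrm{ov}(A)\ge(|A|-1)K/2$. It is *critical* if it is heavy and contains no smaller heavy spider.

If $A$ is critical, then
$$\mathrm{ov}(A')\le(|A'|-1)K/2\qquad\text{for all }\emptyset\ne A'\subsetneq A.\tag{2}$$
In particular, all labels of a critical spider are nonempty. Define
$$Y(x_U)=\sum_{I\text{ with no heavy spider}}\ \prod_e\hat g(I_e)\chi_{I_e}(x_e).\tag{3}$$
This function is symmetric in the points, and it equals 1 when $|U|\le1$.

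A tuple is *generic* if $|\sum_i\prod_{u\in D}x_{u,i}|\le\beta n$ for every nonempty $D\subseteq U$ of even size. Generic tuples have distinct entries. A generic tuple is *good* if all its pairwise inner products are at most $z_1$. Both properties pass to subtuples.

For a parameter $m\ge1$, our solution is
$$y_A=(m/2^n)^{|A|}\,Y(A)\,\mathbf 1[A\text{ is good}].\tag{4}$$
It has $y_\emptyset=1$, satisfies the distance constraints, and has objective value $m$. It remains to prove nonnegativity and PSDness.

## 3 Graph Matrices and Their Norms

Fix a partition $U=W\sqcup S\sqcup T$ and a generic tuple $x_W$. An edge between $S$ and $T$ is a *cross edge*. All other edges are *inner*. We view a function of $x_U$ as the kernel of an operator $L^2(\Omega^T)\to L^2(\Omega^S)$ and write $\|\cdot\|$ for its operator norm. When $S=T=\emptyset$, this is the absolute value.

**Definition 3.1 (Types and costs).** A *type* is a multigraph $F$ on $U$ that contains each cross edge at most once and each inner edge at most twice. Let $|F|$ be its number of edges, $V(F)$ its set of non-isolated vertices, and $\partial F$ its set of odd-degree vertices. Put
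$$\mathrm{def}(F)=\begin{cases}0&\text{if }\partial F\text{ meets both }S\text{ and }T,\\2&\text{if }\partial F=\emptyset,\\1&\text{otherwise.}\end{cases}$$
Set $\mathrm{cost}(F)=|F|-\mathrm{def}(F)$ for $F\neq\emptyset$, and $\mathrm{cost}(\emptyset)=0$. In a labeling $I$, coordinate $i$ has type $F_i=\{e:i\in I_e\}$, and $\mathrm{cost}(I)=\sum_i\mathrm{cost}(F_i)$.

**Fact 3.2.**

1. *Adding an inner edge to a type does not decrease its cost.*
2. *A nonempty type has cost at least 1, unless it consists of copies of one inner edge.*
3. *The cost of a type is at least the sum of the costs of its components.*
4. *A nonempty connected simple graph $F$ has cost at least $|V(F)|-2$.*

*Proof.* For (1), a single inner edge has cost 0, and adding an edge can raise def from 0 to 2 only if that edge is a cross edge. For (2), a single cross edge has cost 1, and a type with two distinct edges and $\partial F=\emptyset$ has $|F|\ge3$. For (3), suppose there are at least two components. If one has def 0, then so does $F$. Otherwise their values of def sum to at least 2. For (4), we have $|F|\ge|V(F)|-1$, with strict inequality when $\partial F=\emptyset$. ∎

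Let $\nu=(\nu_F)$ be a vector of nonnegative integers indexed by nonempty types. Define the *graph matrix*
$$G_\nu(x_U)=\sum_{(F_1,\dots,F_n)}\ \prod_{i=1}^n\prod_{u\in\partial F_i}x_{u,i}.$$
The sum runs over sequences of types in which each nonempty $F$ occurs $\nu_F$ times.

**Lemma 3.3.** *With $\alpha=r/\ell^6$, there is a constant $c_0>0$ such that*
$$\|G_\nu\|\le e^{O(K)}\prod_F\big(c_0\alpha^{\mathrm{def}(F)}\big)^{-\nu_F}.$$

*Proof.* The operator $G_\nu$ is the coefficient of $\prod_F\zeta_F^{\nu_F}$ in $\bigotimes_{i=1}^nA_i$. Here $A_i$ is the one-coordinate operator with kernel $1+\sum_F\zeta_F\prod_{u\in\partial F}x_{u,i}$.

Take complex $\zeta_F$ of modulus $c_0\alpha^{\mathrm{def}(F)}$, and write $A_i$ in the character bases. Its $(\emptyset,\emptyset)$ entry is $1+a_i$, where $a_i=O(\alpha)$ collects the types with $\partial F\subseteq W$. The rest of that row and column has norm $O(\alpha)$. The remaining block has norm at most $1/2$ if $c_0$ is small. Hence
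$$\|A_i\|\le|1+a_i|+O(\alpha^2)\le\exp\big(\mathrm{Re}\,a_i+O(\alpha^2)\big).$$
Since $x_W$ is generic and $|\partial F|$ is even, $|\sum_ia_i|=O(\alpha\beta n+\alpha^2n)=O(K)$. So $\prod_i\|A_i\|\le e^{O(K)}$, and Cauchy's coefficient estimate finishes the proof. ∎

Let $E$ be a set of edges. A $\{0,1\}$-valued function $c$ on labelings of $E$ is *admissible* if it has two properties:

- it is invariant under permutations of $[n]$;
- it is unchanged when a coordinate that lies in no label is added to the label of one inner edge.

For such $c$, put
$$X_c=\frac{\sum_Ic(I)\prod_{e\in E}\hat g(I_e)\chi_{I_e}(x_e)}{\prod_{e\in E\text{ inner}}g(x_e)}.$$

**Lemma 3.4.** *Let $c$ be admissible.*

*(a) If $c(I)=1$ implies $\mathrm{cost}(I)\ge\gamma$, then $\|X_c\|\le e^{O(K)}(r\ell^{O(1)})^\gamma$.*

*(b) If $S=T=\emptyset$, then $|X_c|\le e^{O(\theta^2n)}$ at every tuple, generic or not.*

*Proof.* Write $J\preceq I$ if $J_e=I_e$ on cross edges and $J_e\subseteq I_e$ on inner edges. Möbius inversion gives $c(I)=\sum_{J\preceq I}\tilde c(J)$, where $\tilde c(J)$ is the alternating sum of $c(J')$ over $J'\preceq J$. These coefficients have three properties.

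- Their size is at most $\prod_{e\text{ inner}}2^{|J_e|}$.
- They vanish if some coordinate has a single inner edge as its type, by admissibility.
- In case (a), they vanish unless $\mathrm{cost}(J)\ge\gamma$, by Fact 3.2(1).

Now sum over $I_e\supseteq J_e$ for each inner edge, using (1), and expand the product in (1). Record a choice of $\delta_2$ at coordinate $i$ by doubling $e$ in the type of $i$. This does not decrease the cost. Grouping the terms by their type counts gives
$$X_c=\sum_\nu\kappa_\nu G_\nu.$$
Here $\kappa_\nu$ is the product of a value of $\tilde c$, one coefficient of $g$ for each cross edge, and one ratio $(\delta_1^a\delta_2^bg/g)(x_e)$ for each inner edge. All these factors are determined by $\nu$.

Thus $\kappa_\nu$ is a function of $x_S$ times a function of $x_T$. By Lemma 2.3, $|\kappa_\nu|\le\prod_F(2\theta)^{|F|\nu_F}$. Every type that occurs has cost at least 1, by Fact 3.2(2). Lemma 3.3 therefore gives
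$$\|\kappa_\nu G_\nu\|\le e^{O(K)}(r\ell^{O(1)})^{\sum_F\nu_F\,\mathrm{cost}(F)}.$$
There are $O(1)$ types, so summing over all $\nu$ of total cost at least $\gamma$ proves (a).

In case (b), every nonempty type that occurs has at least two edges. Taking absolute values term by term gives $|X_c|\le(1+O(\theta^2))^n$. ∎

## 4 Error Analysis via Charging

**Definition 4.1 (Webs and configurations).** A *web* is a nonempty set of spiders, each containing an inner edge, that is connected under the relation of sharing an edge. A web is *one-sided* if its vertices all lie in $W\cup S$ or all lie in $W\cup T$. Otherwise it is *bridging*.

A *configuration* $(H,\mathcal B)$ consists of a set $\mathcal B$ of pairwise edge-disjoint bridging webs and a set $H$ of cross edges that includes those of $\mathcal B$. Let $v(H,\mathcal B)$ be the number of vertices outside $W$ that it touches. A labeling of its edges *fits* it if:

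- all labels on $H$ have size at least $K$;
- no spider contained in $H$ is heavy;
- all spiders of $\mathcal B$ are critical.

**Lemma 4.2 (Charging).**

*(a) Let $S=T=\emptyset$. If all spiders of a web $P$ are critical for $I$, then $\mathrm{cost}(I)\ge(|V(P)|-2)K/2$.*

*(b) If $I$ fits $(H,\mathcal B)$, then $\mathrm{cost}(I)\ge v(H,\mathcal B)K/2$.*

*Proof.* We reveal the vertices one at a time and place *tokens* on pairs (vertex, coordinate), at most one on each pair. In (a), put $H=\emptyset$ and start with the endpoints of one edge of $P$ revealed. In (b), start with $W\cup V(H)$ revealed. These initial vertices receive no tokens.

**Ordinary steps.** Suppose that a spider $A$ of our webs has an unrevealed leaf, and also an edge with both ends revealed. Let $A_0$ be the set of its edges with both ends revealed. Reveal the remaining leaves in turn. Place a token on $(u,i)$ if $i$ lies both in the label of the edge to the new leaf $u$ and in the label of an earlier edge of $A$. By (2), the number of tokens placed is
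$$\mathrm{ov}(A)-\mathrm{ov}(A_0)\ge(|A|-|A_0|)K/2.$$

**Bridging steps.** Suppose that no ordinary step is available, but some web has an unrevealed vertex. By connectivity, no edge of this web has both ends revealed. So we are in case (b), and the web has no cross edge and no edge inside $W$.

Since the web is bridging and connected, one of its spiders $A$ has an edge meeting $S$ and an edge meeting $T$. Its center lies in $W$, and all its leaves are unrevealed. Write $A=A_S\sqcup A_T$ according to the side of the leaf, and reveal the leaves in turn.

Let $L_i$ be the set of leaves whose edge label contains $i$. If $L_i$ meets both $S$ and $T$, place a *special* token on $(u,i)$ for every $u\in L_i$. Otherwise place a token for every member of $L_i$ except the first. The first case occurs for $\mathrm{ov}(A)-\mathrm{ov}(A_S)-\mathrm{ov}(A_T)$ coordinates. By (2), the number of tokens placed is
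$$2\,\mathrm{ov}(A)-\mathrm{ov}(A_S)-\mathrm{ov}(A_T)\ge|A|K/2.$$

In total, we place at least $K/2$ tokens for each vertex revealed after the start.

**Cross edges.** Let $H(u)$ be the set of edges of $H$ at $u$. No spider in $H$ is heavy, so
$$\begin{aligned}\sum_i\big(|V(F_i\cap H)|-|F_i\cap H|\big)&=\sum_{e\in H}|I_e|-\sum_{u\in V(H)}\mathrm{ov}(H(u))\\&\ge K|H|-\big(2|H|-|V(H)|\big)K/2\\&=|V(H)|K/2.\end{aligned}$$

**Comparison with the cost.** Fix a coordinate $i$ and a component $F$ of $F_i$. Let $\tau$ count the tokens $(u,i)$ with $u\in V(F)$. By Fact 3.2(3) and the two counts above, it suffices to prove
$$\mathrm{cost}(F)\ge|V(F\cap H)|-|F\cap H|+\tau.\tag{5}$$
Write $v=|V(F)|$ and $w=|V(F)\cap W|$. Recall that $\mathrm{cost}(F)\ge v-2$.

*Case 1: $F$ has a cross edge.* The right side of (5) is at most $v-w-|F\cap H|$. So we are done unless $w=0$ and $F$ has exactly one cross edge. In that case the degree sums over $S$ and over $T$ are both odd. Hence $\mathrm{def}(F)=0$ and $\mathrm{cost}(F)\ge v-1$.

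*Case 2: $F$ has no cross edge and no special token.* A token on $u$ requires two vertices of $F$ that were revealed before $u$, namely a center and an earlier leaf. Hence $\tau\le v-2$.

*Case 3: $F$ has no cross edge but has a special token.* Here $w\ge1$ and $\tau\le v-w$, so we may assume $w=1$. Then $F$ consists of two nonempty connected graphs, one on each side, glued at a vertex of $W$. If $\partial F$ misses $S$, the graph on that side has only even degrees and so contains a cycle. The same holds for $T$. Therefore $|F|\ge v-1+\mathrm{def}(F)$, which gives (5). ∎

For a one-sided web $P$, let $w_P=(-1)^{|P|}X_c$. Here $E$ is the edge set of $P$, and $c$ indicates that all spiders of $P$ are critical. The function $w_P$ does not depend on the partition.

For a configuration, let $X_{H,\mathcal B}=\pm X_c$, where $c$ indicates that the labeling fits. The sign is the parity of the number of spiders in $\mathcal B$. Note that $X_{\emptyset,\emptyset}=1$.

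Both indicators are admissible, because a coordinate that lies in only one label contributes to no overlap. Lemmas 3.4 and 4.2 now give the following.

**Corollary 4.3.** *There is a constant $C$ such that, with $\sigma=(r\ell^C)^{K/2}$,*
$$|w_P|\le\sigma^{|V(P)|-2}\ \text{ on generic tuples},\qquad\|X_{H,\mathcal B}\|\le\sigma^{v(H,\mathcal B)}.$$

## 5 Factorization of the Moments

We write $WS$ for $W\cup S$, and similarly for other unions. For a set $\mathcal P$ of one-sided webs, let $Z(\mathcal P)$ be the sum of $\prod w_P$ over all families of pairwise edge-disjoint webs in $\mathcal P$. Let $\mathcal P_D$ be the set of one-sided webs with all vertices in $D$. Let $\mathcal P^{\mathcal B}$ be the set of one-sided webs that share no edge with $\mathcal B$.

The indicator in (3) equals $\prod_A(1-\mathbf 1[A\text{ is critical}])$, with one factor for each spider. Expand the factors whose spider contains an inner edge, and split each resulting set of spiders into webs. Let $H$ be the set of cross edges with nonempty labels. The sum over labelings then factors, and each unused inner edge contributes $g(x_e)$. We obtain the identity
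$$Y(x_U)=\prod_{e\text{ inner}}g(x_e)\sum_{(H,\mathcal B)}X_{H,\mathcal B}\,Z(\mathcal P^{\mathcal B}).\tag{6}$$

For $S=T=\emptyset$, this reads $Y=Z(\mathcal P_U)\prod_eg(x_e)$. Every web has at least three vertices, so Corollary 4.3 gives
$$Y(x_U)=(1+O(\sigma))\prod_eg(x_e)\qquad\text{for generic }x_U.\tag{7}$$
Thus $y\ge0$. Also, $Y(A')=O(Y(A))$ whenever $A\subseteq A'$ and $A'$ is good.

When $x_{WS}$ and $x_{WT}$ are good, define
$$\rho(x_W;x_S,x_T)=\frac{Y(x_{WST})\,Y(x_W)}{Y(x_{WS})\,Y(x_{WT})}.$$
From now on, kernels are set to zero outside this domain.

**Lemma 5.1.** *There are kernels $Q$, with $Q=1$ when $S=T=\emptyset$, such that*
$$\rho(x_W;x_S,x_T)=\sum_{S'\subseteq S,\ T'\subseteq T}Q(x_W;x_{S'},x_{T'})$$
*whenever $x_{WS}$ and $x_{WT}$ are good. For every good $x_W$, the kernel $Q(x_W;x_S,x_T)$ has norm $O(\sigma^{|S|+|T|})$.*

*Proof.* By (6), we have $\rho=\sum_{(H,\mathcal B)}X_{H,\mathcal B}\,\Phi_{\mathcal B}$, where
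$$\Phi_{\mathcal B}=\frac{Z(\mathcal P^{\mathcal B})\,Z(\mathcal P_W)}{Z(\mathcal P_{WS})\,Z(\mathcal P_{WT})}.$$
This is a rational function of $O(1)$ variables $w_P$, with value 1 at the origin. So its Taylor coefficients of degree $d$ are $O(1)^d$, and its series converges at our values.

We identify its monomials by the standard cluster expansion (see [KP86]). Regard a monomial as a multiset $\Gamma$ of webs. Its coefficient in $\log Z(\mathcal P)$ is the same for all $\mathcal P$ that contain its webs, as one sees by setting the other variables to zero. This coefficient vanishes unless $\Gamma$ is connected under sharing edges, because $Z$ factors over edge-disjoint systems.

In $\log\Phi_{\mathcal B}$, the coefficient of a connected $\Gamma$ is therefore multiplied by
$$\mathbf 1[\Gamma\text{ shares no edge with }\mathcal B]-\mathbf 1[\Gamma\text{ lies within }WS\text{ or within }WT].$$
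If this is nonzero, then either $\Gamma$ shares an edge with $\mathcal B$, or $\Gamma$ meets both $S$ and $T$. In the second case, a web in $WS$ shares an edge with a web in $WT$, and that edge lies inside $W$.

In both cases, some edge of $\Gamma$ has both ends in $W\cup V(\mathcal B)$. Add the webs of $\Gamma$ in a connected order, starting from that edge. This shows that $\Gamma$ touches at most $\sum_{P\in\Gamma}(|V(P)|-2)$ vertices outside $W\cup V(\mathcal B)$. The inequality is preserved under products, so it holds for every monomial of $\Phi_{\mathcal B}$.

Let $Q(x_W;x_{S'},x_{T'})$ be the sum of the terms $(H,\mathcal B,\Gamma)$ whose vertex set outside $W$ is exactly $S'\cup T'$. These terms and their coefficients do not depend on the ambient sets $S$ and $T$. This gives the expansion. Taking $S=T=\emptyset$ shows that the constant term is 1.

Each monomial is a function of $x_{WS'}$ times a function of $x_{WT'}$. By Corollary 4.3, a term has norm at most $O(1)^{|\Gamma|}\sigma^j$, where
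$$j=v(H,\mathcal B)+\sum_{P\in\Gamma}(|V(P)|-2)\ge\max\{|S'|+|T'|,\ |\Gamma|\}.$$
Summing over the terms proves the norm bound. ∎

## 6 Putting Things Together: Proof of Theorem 2.2

Take $m=\sigma^{-2}/\ell=(n/K)^{K/2}\ell^{-O(K)}$ in (4). Then $1\le m\le e^{K\ell}$. We must show that $M(y)\succeq0$.

Rows indexed by sets that are not good vanish. So let $f$ be a real function on good sets of size at most $t$, and put $\|f\|_y^2=\sum_Ay_Af(A)^2$. View $f$ as a symmetric function on tuples, equal to zero on tuples that are not good.

Let $|W|=w$, $|S|=a$ and $|T|=b$, with $w+a\le t$ and $w+b\le t$. For a kernel $R$, define
$$[f,R]_{w,a,b}=\frac{m^{w+a+b}}{w!\,a!\,b!}\ \mathbb E\left[\frac{(fY)(x_{WS})\ R(x_W;x_S,x_T)\ (fY)(x_{WT})}{Y(x_W)}\right].$$
Cauchy–Schwarz and the bounds $Y(x_{WS}),Y(x_{WT})=O(Y(x_W))$ give
$$|[f,R]_{w,a,b}|\le O\big(m^{(a+b)/2}\big)\ \max_{x_W}\|R\|\ \|f\|_y^2.\tag{8}$$
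Splitting two sets into their intersection and their two differences gives
$$f^\top M(y)f=\sum_{w,a,b}\big[f,\ \rho\cdot\mathbf 1[x_{WST}\text{ is good}]\big]_{w,a,b}.$$

**Removing the indicator.** Fix a good $x_W$. The tuple $x_{WST}$ can fail to be good in two ways.

- It is generic, but some cross pair has inner product above $z_1$. Then $\rho=O(\omega)$, by (7) and Lemma 2.3.
- It is not generic. By Hoeffding's inequality, this has probability $O(e^{-\beta^2n/2})$. Lemma 3.4(b), applied to (3) with all edges regarded as inner, gives $|\rho|\le e^{O(\theta^2n)}$.

Since $\beta^2n=K\ell^{12}$ and $\theta^2n=K\ell^{10}$, the restriction of $\rho$ to these events has Hilbert–Schmidt norm $O(\omega)$. By (8), removing the indicator changes the quadratic form by $O(\omega m^t)\|f\|_y^2$.

**The main term.** For good $A$ with $|A|\le t$, define
$$\varphi(A)=\frac1{y_A}\sum_{A'\supseteq A,\ |A'|\le t}y_{A'}f(A').$$
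The map $f\mapsto\varphi$ plays the role of $L^\top$ in $LQL^\top$. Insert the expansion of Lemma 5.1, and sum over the points indexed by $S\setminus S'$ and $T\setminus T'$. This gives
$$\sum_{w,a,b}[f,\rho]_{w,a,b}=\sum_{w,a,b}[\varphi,Q]_{w,a,b}.$$
The terms on the right with $a=b=0$ sum to $\|\varphi\|_y^2$. By (8), the others contribute $O(\sigma\sqrt m)\|\varphi\|_y^2=o(1)\|\varphi\|_y^2$.

**Comparing the norms.** Möbius inversion gives
$$y_Af(A)=\sum_{A'\supseteq A,\ |A'|\le t}(-1)^{|A'\setminus A|}y_{A'}\varphi(A').$$
The weights $y_{A'}$ in this sum add up to $O(m^t)y_A$. So Cauchy–Schwarz yields $\|f\|_y^2=O(m^t)\|\varphi\|_y^2$.

Combining the three steps,
$$f^\top M(y)f\ge\big(1-o(1)-O(\omega m^{2t})\big)\|\varphi\|_y^2\ge0,$$
because $\omega m^{2t}\le e^{-K\ell^2+2tK\ell}\to0$. This proves Theorem 2.2. ∎

## 7 Applications to Binary Codes

### 7.1 Moment-Matching Densities

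**Lemma 7.1.**

*(a) Fix $\eta>0$, and let $K\to\infty$ with $K=o(N)$. Then eventually there is a $K$-matching function $g_0\le2$ supported on $|z|\le(1+\eta)\sqrt{2KN}$.*

*(b) Fix $k\ge1$ and $c'>\xi_k$. There is a constant $B$ such that, for large $N$, some $(2k+1)$-matching function $g_0\le B$ is supported on $z\le c'\sqrt N$.*

*Proof.* Let $D$ be the desired support. By the separating hyperplane theorem, it suffices to prove
$$\mathbb E[q]\le B\,\mathbb E[\max(q,0)\mathbf 1_D]\qquad\text{whenever }\deg q<K.\tag{9}$$

(a) With $B=2$, it suffices to show that $\mathbb E[|q|\mathbf 1_{D^c}]\le\mathbb E[|q|\mathbf 1_D]$. Write $z=N-2i$, regard $q$ as a polynomial in $i$, and put $f(i)=\binom Niq(i)$.

The Bernoulli–Laplace operator
$$q\mapsto(N-i)^2\big(q(i)-q(i+1)\big)+i^2\big(q(i)-q(i-1)\big)$$
is self-adjoint for the weights $\binom Ni^2$. It is triangular on monomials, with diagonal entry $j(2N+1-j)\le2jN$ in degree $j$. Its quadratic form is $\sum_i((i+1)f(i+1)-(N-i)f(i))^2$. Expanding this form shows that, for $\deg q<j$,
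$$\sum_i(i+1)(N-i)\big(f(i+1)-f(i)\big)^2+\sum_iz^2f(i)^2\le2jN\sum_if(i)^2.\tag{10}$$

Now let $\deg q<K$, and normalize so that $\sum_if(i)^2=1$. Put $z_0=(1+\eta)\sqrt{2KN}$ and $s=\lfloor\eta K\rfloor$. Applying (10) to $q,zq,\dots,z^{s-1}q$ gives $\sum_i(z/z_0)^{2s}f(i)^2\le(1+\eta)^{-s}$. Hence $\sum_Df^2\ge1/2$, and by Cauchy–Schwarz,
$$\sum_{D^c}|f|=O(\sqrt{z_0})\,(1+\eta)^{-s/2}.$$

The set $D$ has $\Theta(z_0)$ points. By (10), the squared increments of $f$ within $D$ sum to $O(K/N)$. Therefore
$$\max_D|f|=O\big(z_0^{-1/2}+\sqrt{z_0K/N}\big)=O(K/\sqrt{z_0}).$$
It follows that $\sum_D|f|=\Omega(\sqrt{z_0}/K)$. This exceeds $\sum_{D^c}|f|$ for large $K$.

(b) Suppose that no constant $B$ works. Take violations of (9) with $B,N\to\infty$, and normalize their coefficients in the variable $z/\sqrt N$. A subsequence converges to a polynomial $q\neq0$ of degree at most $2k$. By the central limit theorem, $q\le0$ on $(-\infty,c']$ and $\mathbb E\,q(G)\ge0$ for a standard Gaussian $G$.

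The coefficient $q_{2k}$ of degree $2k$ must be nonpositive. Apply Gauss–Hermite quadrature to $q-q_{2k}He_k^2$; the same quadrature underlies the NGCA instances of [DKS17]. This gives
$$\mathbb E\,q(G)=k!\,q_{2k}+\sum_{j=1}^k\lambda_jq(\zeta_j),$$
where $\lambda_j>0$ and the $\zeta_j<c'$ are the zeros of $He_k$. Every term on the right is nonpositive, so all of them vanish. Then $q$ has degree less than $2k$ and has $k$ double zeros, which is a contradiction. ∎

### 7.2 Proof of Theorem 1.2

**Lower bounds.** For (a), fix a small $\eta>0$ and take $K=\lfloor(1-3\eta)\varepsilon^2n/2\rfloor$. Lemma 7.1(a) supplies $g_0$, and eventually $z_1\le\varepsilon n$. Theorem 2.2 gives
$$\log\mathrm{las}_t(n,\varepsilon n)\ge(1-o(1))\frac K2\log\frac nK=(1-3\eta-o(1))\frac{\varepsilon^2n}2\log\frac1\varepsilon.$$
Now let $\eta\to0$. For (b), take $K=2k+1$ and use Lemma 7.1(b) with $\xi_k<c'<c$.

**Upper bounds.** These follow from the classical argument of [MRRW77], which we recall. The orthonormal Krawtchouk polynomials satisfy
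$$z\phi_j=a_{j+1}\phi_{j+1}+a_j\phi_{j-1},\qquad a_j=\sqrt{j(n-j+1)}.$$
Let $\mu_k$ be the top eigenvalue of this recurrence truncated to $j\le k$. Let $p=\sum_{j\le k}p_j\phi_j$ be the corresponding nonnegative unit eigenvector.

Suppose that $\mu_k>\varepsilon n$, and put $P(z)=(z-\varepsilon n)p(z)^2$. This polynomial has nonnegative Krawtchouk coefficients, and its constant coefficient is $\mu_k-\varepsilon n$. It is nonpositive for $z\le\varepsilon n$. Pairing the kernel $P(\langle x,x'\rangle)$ with a feasible solution gives
$$\mathrm{las}_t(n,\varepsilon n)\le\frac{P(n)}{\mu_k-\varepsilon n}\le\frac n{\mu_k-\varepsilon n}\sum_{j\le k}\binom nj.$$

For fixed $k$, we have $\mu_k/\sqrt n\to\xi_{k+1}$, which proves (b). For $k\to\infty$ with $k=o(n)$, a test vector that is constant on the last $\lfloor\sqrt k\rfloor$ coordinates shows that $\mu_k\ge(2-o(1))\sqrt{kn}$. Taking $k=\lceil(1+\eta)\varepsilon^2n/4\rceil$ and letting $\eta\to0$ proves (a). ∎

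## Appendix A. Omitted Proof from Section 2

*Proof of Lemma 2.3.* Extend $g_0$ by zero to $N+2\mathbb Z$. Put $n'=N-n$ and $g_1(z)=\mathbb E\,g_0(z+u_1+\dots+u_{n'})$, where the $u_i$ are independent uniform signs.

On the cube, $g_1$ is a marginal of $g_0$. So it has mean 1 and no Fourier coefficients in degrees $1,\dots,K-1$. Also $0\le g_1\le B$, and Hoeffding's inequality gives $g_1(z)\le Be^{-K\ell^3/3}$ for $z>z_1$.

**Differences of moderate order.** Let $1\le j=a+2b\le2K\ell^2$, and put $s=n'+a+j$. For uniform $u\in\{\pm1\}^s$ with sum $\Sigma$,
$$\delta_1^a\delta_2^bg_1(z)=\pm\,\mathbb E[u_1\cdots u_j\,g_0(z+\Sigma)].$$
The event $|\Sigma|>rn$ contributes at most $2Be^{-K\ell^4/3}$.

Suppose that $|\Sigma|\le rn$, and let $h=\max(|\Sigma|/s,\sqrt{j/s})\le r\ell^4$. The quantity $\binom sj\mathbb E[u_1\cdots u_j\mid\Sigma]$ is the coefficient of $\zeta^j$ in $\prod_i(1+\zeta u_i)$. This product has modulus at most $\exp(|\zeta\Sigma|+|\zeta|^2s/2)$. Cauchy's estimate at $|\zeta|=j/(sh)$ gives
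$$|\mathbb E[u_1\cdots u_j\mid\Sigma]|\le(5h)^j.$$

Next, fix a sign pattern with sum zero on $a+j$ of the coordinates; this number is even. Given such a $\Sigma$, the pattern has conditional probability at least $4^{-(a+j)}$. The expectation of $g_0(z+\Sigma)$ given the pattern is $g_1(z)$. Hence
$$g_1(z)\ge4^{-j}\,\mathbb E\big[g_0(z+\Sigma)\mathbf 1_{|\Sigma|\le rn}\big].$$
Combining these estimates,
$$|\delta_1^a\delta_2^bg_1(z)|\le(20r\ell^4)^jg_1(z)+2Be^{-K\ell^4/3}.\tag{11}$$

**Differences of high order.** Fourier inversion for $g_0$ gives
$$g_1(z)=\int_{-\pi/2}^{\pi/2}\psi(\vartheta)\cos^{n'}(\vartheta)\,e^{i\vartheta z}\,d\vartheta,\qquad\int|\psi|\le B(N+1)=e^{O(K\ell)}.$$
Let $g_2$ be the integral over $|\vartheta|\le\theta/2$. It is real. Since $n'\theta^2\ge K\ell^6$, we have everywhere
$$|g_2-g_1|\le e^{-K\ell^5},\qquad|\delta_1^a\delta_2^bg_2|\le B(N+1)(\theta/2)^{a+2b}.\tag{12}$$

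**Restoring the moments.** Let $p$ be the polynomial in $z$ of degree less than $K$ that represents the part of $g_2-g_1$ of Fourier degree less than $K$.

The sum of all characters of degree $d<K$ is the coefficient of $\zeta^d$ in $(1+\zeta)^{(n+z)/2}(1-\zeta)^{(n-z)/2}$. For $|z|\le n+2K$, this coefficient has size at most $\binom{n+3K}K=e^{O(K\ell)}$. Thus $|p|\le e^{-K\ell^4}$ in that range. Moreover, $\delta_1^a\delta_2^bp=0$ when $a+2b\ge K$.

Set
$$g=(1-\omega)(g_2-p)+\omega.$$
Its Fourier coefficients below degree $K$ are as required. For $|z|\le n$, it differs from $(1-\omega)g_1+\omega$ by at most $2e^{-K\ell^4}$. This proves property 1, and it also gives $g\ge(g_1+\omega)/2$.

It remains to check property 2, which is trivial for $j=0$. For $1\le j\le2K\ell^2$, we have $\theta^j\omega\ge e^{-3K\ell^3}$. The operators $\delta_1$ and $\delta_2$ do not increase uniform errors. So (11), (12) and the bound on $p$ give
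$$|\delta_1^a\delta_2^bg|\le\theta^j(g_1+\omega)/2\le\theta^jg.$$
For $j>2K\ell^2$, (12) gives $|\delta_1^a\delta_2^bg|\le\theta^j\omega/2\le\theta^jg$. ∎
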